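# QUASI-VARIATIONAL INEQUALITIES WITH HAUSDORFF-CONTRACTIVE CONSTRAINTS: QUASI-ANALYTICITY IS THE EXACT THRESHOLD FOR WELL-POSED EVOLUTION

Claude

*Autonomous unpublished manuscript*

***Abstract*** – Projection methods for quasi-variational inequalities usually assume that the projection onto the moving convex set is a contraction in the state. We study the weaker assumption that the set itself is a contraction in the Hausdorff distance. In every infinite-dimensional Hilbert space, the associated state-dependent sweeping process can then have no local solution, however small the contraction constant is. Thus compactness cannot be removed from the existence theorem of Kunze and Monteiro Marques. We also determine how much boundary smoothness replaces it. Let the boundaries lie uniformly in the Denjoy–Carleman class of a sequence $L_k\ge k$ with $L_k/k$ nondecreasing. In infinite dimension, all the evolution problems are solvable if and only if $\sum 1/L_k=\infty$, that is, if and only if the class is quasi-analytic. In dimension at least three, the same condition characterizes uniqueness. For the stationary strongly monotone problem in infinite dimension, none of these classes guarantees a solution. For uniformly bounded sets and small contraction constants, we determine the worst-case smallest residual up to constants and show that the projection method reaches it.

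*Keywords – Quasi-variational inequality; Implicit projection; Sweeping process; Hausdorff contraction; Quasi-analytic class.*

## 1. INTRODUCTION

A variational inequality with a strongly monotone Lipschitz operator $F$ has exactly one solution on every nonempty closed convex set. In a quasi-variational inequality (QVI) the set $K(x)$ depends on the unknown, and this dependence has to be restricted. The usual restriction, due to Noor and Oettli [13], is

$$\|P_{K(x)}z-P_{K(y)}z\|\le\lambda\|x-y\|\quad\text{for all }x,y,z. \tag{1.1}$$

Nesterov and Scrimali [12] enlarged the admissible range of $\lambda$. Wachsmuth [16] reduced the case of translated sets to a variational inequality. Rather, Ahmad and Namgyal [14] used (1.1) to analyse an inertial implicit projection method, and bounded the number of steps it needs to enter a neighbourhood of the solution. A related inertial method is studied in [17].

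As is pointed out in [14], (1.1) is stronger than the contraction property

$$d_H(K(x),K(y))\le\lambda\|x-y\|, \tag{1.2}$$

where $d_H$ is the Hausdorff distance. Condition (1.2) is the natural geometric one, but it makes the projection only $\frac12$-Hölder in the state. This paper asks what survives under (1.2).

Letting the stepsize of the projection method tend to zero leads to the evolution QVI

$$-\dot u\in F(u)+N_{K(t,u)}(u),\qquad u(0)=u_0, \tag{1.3}$$

where $N$ denotes the normal cone. This is the state-dependent form of Moreau's sweeping process [11]. For $F=0$, Kunze and Monteiro Marques [9] proved existence under (1.2) with $\lambda<1$, Lipschitz dependence on time, and a compactness condition that is automatic in finite dimension. Each step of their scheme solves an implicit projection equation $x=P_{K(x)}z$. Haddad [6] used a semi-implicit scheme, again with compactness. Ballard [1] showed, in a contact problem, that uniqueness can fail for arbitrarily weak coupling. Brokate, Krejčí and Schnabel [5] obtained existence and uniqueness without compactness, but they need the constraint to have Lipschitz derivatives in the parameter as well as in the point; see also [8]. To our knowledge, it has remained undecided whether Hausdorff contraction alone gives existence.

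We answer this negatively and locate the exact threshold. Boundary smoothness is measured by a sequence $L_k\ge k$ with $L_k/k$ nondecreasing, uniformly over all values of $K$.

* If $\sum1/L_k=\infty$ and $\lambda<1$, then (1.3), with Lipschitz $F$ and Lipschitz time dependence, has a unique solution, and the projection method converges to it. No compactness and no differentiability in $(t,u)$ are needed.
* If $\sum1/L_k<\infty$, then for every $\lambda>0$ uniqueness can fail in dimension at least three, and local existence can fail in infinite dimension. The sets can be small $C^\infty$ perturbations of the unit ball.
* In infinite dimension, the equation $x=P_{K(x)}z$ can be unsolvable for every $\lambda>0$, even with uniformly analytic boundaries. Section 5 gives matching bounds on the residual.

For example, the classes $L_k=k\log^\beta(k+2)$, $\beta\ge0$, guarantee well-posed evolution exactly when $\beta\le1$.

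The nonexistence proof adapts the mechanism of Yorke's differential equation without solutions [18]. The stability proof combines an Osgood-type summation with the running maximum argument familiar from reflection problems. For ordinary differential equations, the role of Osgood's condition in infinite-dimensional existence was studied by Shkarin [15]. The stationary example uses a Lipschitz map without approximate fixed points, as in [3, 10].

Section 2 contains the geometric lemmas. Section 3 presents the algorithm and a stability estimate. The threshold theorem is proved in Section 4 and the quantitative bounds in Section 5. Section 6 concludes.

## 2. Preliminaries

Let $H$ be a real Hilbert space. All constraint sets are nonempty, closed and convex. The stationary QVI asks for $u\in K(u)$ with $\langle F(u),y-u\rangle\ge0$ for all $y\in K(u)$. For any $h>0$ it is equivalent to

$$u=P_{K(u)}(u-hF(u)). \tag{2.1}$$

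A *solution* of (1.3) is an absolutely continuous function with $u(0)=u_0$ and $u(t)\in K(t,u(t))$ for all $t$ that satisfies the inclusion almost everywhere.

**Definition (2.1).** A *weight* is a sequence $L=(L_k)_{k\ge1}$ such that $L_1\ge1$ and $L_k/k$ is nondecreasing. Put

$$\vartheta(\Lambda)=\inf_{k\ge1}(L_k/\Lambda)^k,\qquad\Lambda\ge1.$$

This function is positive and nonincreasing, and

$$\vartheta(\Lambda)\le L_1/\Lambda,\qquad\vartheta(2L_k)\le2^{-k}. \tag{2.2}$$

**Definition (2.2).** Let $A\ge1$. A set $K$ belongs to $\mathcal C(L,A)$ if, for each $p\in\partial K$, there is a $C^\infty$ function $g$ on the open ball $B(p,1/A)$ such that $K\cap B(p,1/A)=\{g\le0\}$, $\|\nabla g(p)\|=1$, and

$$\|D^{k+1}g\|\le(AL_k)^k\quad\text{on }B(p,1/A),\qquad k\ge1.$$

The cone $N_K(p)$ is then the ray generated by the outward unit normal $\nabla g(p)$. The weight $L_k=k$ describes uniformly analytic boundaries, and $L_k=k^s$ describes Gevrey boundaries. By the Denjoy–Carleman theorem [7, Theorem 1.3.8], the corresponding function class is quasi-analytic exactly when

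$$\sum_{k\ge1}1/L_k=\infty. \tag{Q}$$

That theorem only explains the terminology. The proofs use the following classical facts.

**Lemma (2.1).**

(i) (Bernstein) A polynomial $p$ of degree at most $k$ satisfies $|p'(0)|\le(k/r)\max_{[-r,r]}|p|$.

(ii) (Bernstein; see [4]) If an entire function of exponential type at most one is bounded by one on $\mathbb R$, then so are all its derivatives.

(iii) [2] The norm of a bounded symmetric multilinear form on a Hilbert space equals the supremum of its absolute values at $(v,\dots,v)$, $\|v\|=1$.

(iv) [3] The unit sphere of an infinite-dimensional Hilbert space is a Lipschitz retract of the unit ball, and hence of the whole space.

The next lemma is our substitute for (1.1).

**Lemma (2.2).** Let $K_1,K_2\in\mathcal C(L,A)$, and let $n_i$ be the outward unit normal at $p_i\in\partial K_i$. For every $\Lambda\ge1$,

$$\|n_1-n_2\|\le C\big(\Lambda\delta+\vartheta(\Lambda)\big),\qquad\delta=d_H(K_1,K_2)+\|p_1-p_2\|, \tag{2.3}$$

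where $C$ depends only on $A$ and $L_1$.

*Proof.* First note that

$$\operatorname{dist}(p,\partial K_2)\le d_H(K_1,K_2)\quad\text{for }p\in\partial K_1. \tag{2.4}$$

If $p\notin K_2$, project it onto $K_2$. If $p\in K_2$, follow the outward normal ray of $K_1$ at $p$. The distance to $K_1$ grows at unit speed, so the ray leaves $K_2$ within the stated distance.

Fix $k$ and put $\epsilon=(L_k/\Lambda)^k$. It suffices to prove (2.3) with $\epsilon$ in place of $\vartheta(\Lambda)$. Since $\|n_1-n_2\|\le2$, we may assume that $\Lambda\delta+\epsilon$ is below a small constant depending only on $A,L_1$. In particular, $L_k<\Lambda$.

Let $g_i$ be the defining function at $p_i$. On $B(p_i,r_0)$, with $r_0=1/(2AL_1)$, we have $\|\nabla g_i-n_i\|\le\frac12$. Put

$$R=\frac{k}{20eAL_k},\qquad r=\frac{k}{40eA\Lambda},\qquad\eta=\delta+\frac\epsilon\Lambda .$$

Then $2R<r_0/10$ and $r/R=L_k/(2\Lambda)<\frac12$.

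Fix a unit vector $v\perp n_1$. Let $T_i(s,t)$ be the Taylor polynomial of degree $k$, at the origin, of $g_i(p_1+sv+tn_1)$. We use $j!\ge(j/e)^j$ and the monotonicity of $L_j/j$. For complex $|s|,|t|\le R$ and $1\le j<k$, the part of $T_i$ of degree $j+1$ has modulus at most

$$\frac{(AL_j)^j(2R)^{j+1}}{(j+1)!}\le R\,10^{-j}.$$

Thus the nonlinear part of $T_i$ is bounded by $R/9$. For real $|s|,|t|\le r$, the Taylor remainder is at most

$$\frac{(AL_k)^k(2r)^{k+1}}{(k+1)!}\le\frac{2r}{k}\,\epsilon\le\frac\epsilon\Lambda .$$

The affine part of $T_1$ is $t$. By Rouché's theorem, for each $|s|<R$ the equation $T_1(s,t)=0$ has exactly one root $t=\chi(s)$ in $|t|<R$, and this root is simple. Hence $\chi$ is holomorphic, it is real for real $s$, and $\chi(0)=\chi'(0)=0$. Schwarz's lemma gives $|\chi(s)|\le|s|$. Define

$$\psi(s)=T_2(s,\chi(s)).$$

Then $\psi'(0)=\langle\nabla g_2(p_1),v\rangle$, and $|\psi(s)-\psi(0)|\le4R$ for $|s|<R$.

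For real $|s|\le r$, the point $w=p_1+sv+\chi(s)n_1$ satisfies $|g_1(w)|\le\epsilon/\Lambda$. Moving along $\pm n_1$, we reach $\partial K_1$ within distance $2\epsilon/\Lambda$. By (2.4), $w$ is within $2\eta$ of $\partial K_2$. Hence $|g_2(w)|\le3\eta$ and $|\psi(s)|\le4\eta$.

By Cauchy's estimates, $\psi$ differs on $[-r,r]$ from its own Taylor polynomial of degree $k$ by at most

$$8R(r/R)^{k+1}=8r2^{-k}\epsilon\le\epsilon/\Lambda.$$

Lemma (2.1)(i) now gives $|\psi'(0)|\le5k\eta/r\le C\Lambda\eta$. Also $\|\nabla g_2(p_1)-n_2\|\le AL_1\delta$. As $v$ was arbitrary, the component of $n_2$ orthogonal to $n_1$ has norm at most $C(\Lambda\delta+\epsilon)$.

It remains to exclude $\langle n_1,n_2\rangle\le-\frac12$. In that case Taylor's formula would give $g_2(p_1+r_0n_1/2)<0$, since $\delta$ is small. This point of $K_2$ would be at distance $r_0/2>\delta$ from $K_1$, which is impossible. ∎

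The counterexamples use balls with small ripples, which tilt the normal much more than they move the boundary. Put

$$S(y)=\frac{\sin\|y\|}{\|y\|}\,y,\qquad S(0)=0.$$

Call $(\Lambda,f,u)\in[1,\infty)\times H\times H$ *admissible* if $\|f\|\le\vartheta(\Lambda)/(10L_1)$. For such a triple define

$$\phi(w)=\Lambda^{-1}\langle f,S(\Lambda(w-u))\rangle,\qquad\mathcal B(\Lambda,f,u)=\{w:\tfrac12(\|w\|^2-1)\le\phi(w)\}.$$

**Lemma (2.3).** For admissible triples the following statements hold.

(i) $\mathcal B(\Lambda,f,u)$ belongs to $\mathcal C(L,4)$ and lies in $B(0,2)$. Moreover, $|\phi|\le\|f\|$, $\|\nabla\phi\|\le\|f\|\le\frac1{10}$ and $\|D^2\phi\|\le\frac1{10}$.

(ii) The point $u$ belongs to this set exactly when $\|u\|\le1$. It is a boundary point exactly when $\|u\|=1$, and $u-f$ is then an outward normal.

(iii) Two such sets are at Hausdorff distance at most $2\sup|\phi-\phi'|$. If their frequencies $\Lambda$ agree, then

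$$\sup|\phi-\phi'|\le\Lambda^{-1}\|f-f'\|+\|f\|\,\|u-u'\|. \tag{2.5}$$

*Proof.* The map $S$ is smooth. For unit vectors $v,v'$, the function $s\mapsto\langle v',S(y+sv)\rangle$ is entire of exponential type at most one and is bounded by one on $\mathbb R$. Lemma (2.1)(ii) and (iii) give $\|D^kS\|\le1$ for all $k\ge0$. This proves (2.5) and

$$\|D^k\phi\|\le\|f\|\Lambda^{k-1},\qquad k\ge0.$$

By (2.2), $\Lambda\|f\|\le\frac1{10}$. This gives the bounds in (i), so $g=\frac12(\|w\|^2-1)-\phi$ is strongly convex and $\{g\le0\}\subset B(0,2)$.

Where $g\ge0$ we have $\|w\|^2\ge\frac45$, and the radial derivative of $g$ is at least $\frac12$. Moving radially inwards proves the Hausdorff bound. Admissibility gives $\|D^{k+1}\phi\|\le L_k^k$, so $g/\|\nabla g(p)\|$ satisfies Definition (2.2) with $A=4$. Finally, (ii) follows from $\phi(u)=0$ and $\nabla\phi(u)=f$. ∎

## 3. Iterative Algorithm

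We consider (1.3) on $[0,T]$ under the following assumptions.

**(A1)** $F:H\to H$ is Lipschitz continuous, and $u_0\in K(0,u_0)$.

**(A2)** $d_H(K(t,x),K(s,y))\le a|t-s|+\lambda\|x-y\|$, with $a\ge0$ and $0\le\lambda<1$.

**(A3)** For some $A$, all the sets $K(t,x)$ belong to $\mathcal C(L,A)$.

Constants in this section depend only on these data.

**Iterative Algorithm 3.1.** Choose $h>0$ with $T/h$ an integer. Put $t_m=mh$ and $u^0=u_0$, and compute

$$u^{m+1}=P_{K(t_{m+1},u^m)}\big(u^m-hF(u^m)\big). \tag{3.1}$$

Let $u_h$ be the piecewise affine function with $u_h(t_m)=u^m$.

This is the standard gradient projection method, with the set frozen at the last iterate as in [6]. It does not require solving an implicit projection equation.

**Definition (3.1).** Fix $V\ge1$. An *$\eta$-trajectory* is a $V$-Lipschitz function $u:[0,T]\to H$, together with a measurable $\alpha:[0,T]\to[0,V]$ and measurable unit vectors $n(t)$, such that:

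(a) $\|\dot u+F(u)+\alpha n\|\le\eta$ almost everywhere;

(b) $\operatorname{dist}(u(t),K(t,u(t)))\le\eta$ for all $t$;

(c) whenever $\alpha(t)>0$, the vector $n(t)$ is the outward normal of some $\tilde K\in\mathcal C(L,A)$ at some point $p$, where $d_H(\tilde K,K(t,u(t)))\le\eta$ and $\|p-u(t)\|\le\eta$.

**Lemma (3.1).** Under (A1)–(A3) there are $V$ and $C$ such that every solution of (1.3) is a $0$-trajectory and every $u_h$ is a $Ch$-trajectory.

*Proof.* For a solution write $\dot u=-F(u)-\alpha n$, with $\alpha=0$ on the exceptional null set. If $\alpha(t)>0$, convexity and (A2) give

$$\langle n(t),u(s)-u(t)\rangle\le a|s-t|+\lambda\|u(s)-u(t)\|.$$

Dividing by $t-s$ and letting $s\uparrow t$, we get $(1-\lambda)\alpha\le a+2\|F(u)\|$. Gronwall's inequality then bounds $u$, $\dot u$ and $\alpha$.

For the algorithm put $u^{-1}=u^0$ and $d_m=\|u^{m+1}-u^m\|$. Since $u^m\in K(t_m,u^{m-1})$,

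$$d_m\le h\|F(u^m)\|+ah+\lambda d_{m-1}.$$

Thus $d_m\le h(a+\max_{i\le m}\|F(u^i)\|)/(1-\lambda)$, and the discrete Gronwall inequality gives $d_m\le Ch$. On $(t_m,t_{m+1})$ take

$$\alpha n=h^{-1}\big(u^m-hF(u^m)-u^{m+1}\big),\qquad\tilde K=K(t_{m+1},u^m),\qquad p=u^{m+1}.$$

Properties (a)–(c) follow from (A1) and (A2). ∎

**Lemma (3.2).** Under (A1)–(A3) there are $c>0$ and an integer $q\ge1$ with the following property. Let $u,u'$ be $\eta$-trajectories and let $k\ge1$. If $\eta$ and $\|u(t_0)-u'(t_0)\|$ are at most $2^{-k-q}$, then

$$\|u-u'\|\le2^{-k}\quad\text{on }[t_0,t_0+c/L_k]\cap[0,T].$$

*Proof.* Put $w=u-u'$, $\Delta=2^{-k}$ and $\tau=c/L_k$. The constants $C$ below do not depend on $c,q,k$. If $4V\tau\le\Delta$, the Lipschitz bounds prove the claim. So assume $L_k\Delta\le4Vc$.

Let $J$ be the largest initial part of the stated interval on which $\|w\|\le\Delta$. It suffices to prove $\|w\|\le\Delta/2$ on $J$.

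Call $n(t)$ *active* if $\alpha(t)>0$, and similarly for $n'(t)$. By Lemma (2.2) with $\Lambda=2L_k$, and by (2.2), any two active normals at times $s,t\in J$ differ by at most

$$CL_k(|s-t|+\Delta).$$

Choose a maximal $\Delta$-separated set among the times in $J$ with an active normal, and one active normal at each chosen time. Interpolate affinely and extend by constants. We obtain a function $\nu$ on $J$ such that

$$\|\nu\|\le1,\qquad\|\dot\nu\|\le CL_k,$$

and every active normal at time $t$ is within $CL_k\Delta$ of $\nu(t)$. If there are no active normals, take $\nu=0$.

Put $B(t)=\int_{t_0}^t(\alpha-\alpha')$ and $B^*=\max_J|B|$. Property (a) gives $\|\dot w+\dot B\nu\|\le CL_k\Delta$. Integration by parts yields

$$\|w(t)+B(t)\nu(t)\|\le\mathcal E:=2^{-q}\Delta+Cc(\Delta+B^*). \tag{3.2}$$

Since $L_k\Delta\le4Vc$, we may enlarge $C$ so that (3.2) also holds with any active normal at time $t$ in place of $\nu(t)$.

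Suppose $B^*>0$. After exchanging the trajectories if necessary, $B$ attains the value $B^*$. Let $t^*$ be the first time it does so. There are times $t\uparrow t^*$ with $\alpha(t)>0$, since otherwise $B$ would be nonincreasing just before $t^*$. At these times (b), (c), (A2) and convexity give

$$\langle n(t),-w(t)\rangle\le\lambda\|w(t)\|+3\eta.$$

Using (3.2) and letting $t\uparrow t^*$, we obtain $B^*-\mathcal E\le\lambda(B^*+\mathcal E)+3\eta$. Therefore

$$(1-\lambda)B^*\le5\cdot2^{-q}\Delta+2Cc(\Delta+B^*).$$

This also holds if $B^*=0$. For small $c$ and large $q$ it gives $\|w\|\le B^*+\mathcal E\le\Delta/2$ on $J$. ∎

**Lemma (3.3).** Put $C_1=qT/c$. Suppose $k\le k'$ and $\sum_{j=k}^{k'}1/L_j\ge C_1$. If $u,u'$ are $\eta$-trajectories, and $\eta$ and $\|u(0)-u'(0)\|$ are at most $2^{-k'-q}$, then $\|u-u'\|\le2^{-k}$ on $[0,T]$.

*Proof.* Let $p$ be the least integer with $k+pq>k'$. Apply Lemma (3.2) successively with the indices $k+(p-1)q,\dots,k+q,k$. The time intervals have total length

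$$c\sum_{i=0}^{p-1}\frac1{L_{k+iq}}\ge\frac cq\sum_{j=k}^{k'}\frac1{L_j}\ge T.\qquad∎$$

## 4. Main Result

**Theorem (4.1).** Let $L$ be a weight.

**(i)** If $\sum1/L_k=\infty$, every problem (1.3) satisfying (A1)–(A3) has exactly one solution on $[0,T]$. The functions $u_h$ converge to it uniformly as $h\to0$.

**(ii)** Let $\sum1/L_k<\infty$, $\dim H=\infty$, $0<\lambda<1$ and $\mu\in\{0,1\}$. Put $F(u)=\mu u-4e$, where $e$ is a unit vector. There is a time-independent map $K:H\to\mathcal C(L,4)$ satisfying (1.2), with all values within Hausdorff distance $\lambda$ of the unit ball, and a point $u_0\in K(u_0)$, such that (1.3) has no solution on any interval $[0,\tau]$, $\tau>0$.

**(iii)** If $\sum1/L_k<\infty$ and $\dim H\ge3$, there are data of the kind described in (ii) for which (1.3) has a continuum of solutions on some interval $[0,\tau]$.

Thus, for each fixed $\lambda\in(0,1)$, condition (Q) is necessary and sufficient for uniqueness in all problems (A1)–(A3) when $\dim H\ge3$. When $\dim H=\infty$, it is also necessary and sufficient for existence in all of them.

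*Proof of (i).* By (Q), for every $k$ there is a $k'$ as in Lemma (3.3). Lemmas (3.1) and (3.3) therefore show that any two solutions coincide, and that $(u_h)$ is uniformly Cauchy. Its limit $u$ is Lipschitz and satisfies $u(t)\in K(t,u(t))$.

The functions $\xi_h=\alpha_hn_h$ converge weakly in $L^2(0,T;H)$ to $\xi=-\dot u-F(u)$. By (c) and (A2),

$$\langle\xi_h(t),y-u(t)\rangle\le C\big(h+\|u_h-u\|_\infty\big)\quad\text{for all }y\in K(t,u(t)).$$

By Mazur's lemma, suitable convex combinations of tails of the sequence $(\xi_h)$ converge to $\xi$ almost everywhere. Hence $\xi(t)\in N_{K(t,u(t))}(u(t))$ almost everywhere.

*Proof of (ii).* **Step 1: the scales.** Put $\epsilon=\lambda/8$ and, for $j\ge1$,

$$\rho_j=\frac{2^{-j}\vartheta(2^j)}{20L_1}\le\frac{4^{-j}}{20},\qquad\tau_j=\frac{40}{\epsilon2^j}\log\frac1{\rho_{j+1}} .$$

Since $L_k$ is increasing,

$$\log\frac1{\vartheta(\Lambda)}=\sup_k\,k\log\frac\Lambda{L_k}\le\sum_i\log_+\frac\Lambda{L_i}.$$

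Also $\sum_j2^{-j}\log_+(2^j/L_i)\le C/L_i$. The convergence of $\sum1/L_i$ therefore gives $\sum\tau_j<\infty$. Define

$$\theta_j=\sum_{i\ge j}\tau_i,\qquad I_j=[\theta_{j+1},\theta_j],\qquad\beta_j(\theta)=\epsilon2^j\sin\frac{\pi(\theta-\theta_{j+1})}{\tau_j}\quad(\theta\in I_j).$$

**Step 2: the sets.** Choose orthonormal vectors $e,e',e_1,e_2,\dots$. Let $Q_j$ be the orthogonal projection onto the closed span of $e_j,e_{j+1},\dots$. For $u\in H$ write

$$x=Q_1u,\qquad\theta=\langle u,e\rangle-\tfrac12 .$$

Let $\pi_j$ be the metric projection onto the closed ball of radius $\rho_j$ about the origin, and put

$$f_j(x)=\pi_j(Q_jx)+(\rho_{j+1}-\|x\|)_+\,e_j. \tag{4.1}$$

This map is $2$-Lipschitz and bounded by $2\rho_j$. On the slab $\theta\in I_j$ define

$$f(u)=\beta_j(\theta)f_j(x),\qquad K(u)=\mathcal B(2^j,f(u),u).$$

Outside these slabs let $f(u)=0$ and let $K(u)$ be the unit ball. The definitions agree on the faces of the slabs. The triples are admissible, because $\|f(u)\|\le\epsilon\vartheta(2^j)/(10L_1)$.

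Within one slab, $\|f(u)\|\le\epsilon$ and

$$2^{-j}\|f(u)-f(u')\|\le\epsilon(2+2\pi\rho_j/\tau_j)\|u-u'\|\le3\epsilon\|u-u'\|.$$

By (2.5), the ripples satisfy $\sup|\phi_u-\phi_{u'}|\le4\epsilon\|u-u'\|$. They vanish on the faces and outside the slabs. Cutting the segment $[u,u']$ at the faces nearest its endpoints therefore extends this bound to all $u,u'$. Lemma (2.3) now gives (1.2), membership in $\mathcal C(L,4)$, and the stated closeness to the unit ball.

Take $u_0=\frac12e+\frac{\sqrt3}2e'$.

**Step 3: reduction to a differential equation.** Suppose that a solution exists. Shorten its interval so that $|\theta|\le\frac1{100}$ and $\|x\|\le\frac1{100}$. By Lemma (2.3)(ii), $\|u\|\le1$ and

$$\dot u=4e-\mu u-\alpha(u-f(u)), \tag{4.2}$$

where $\alpha\ge0$, and $\alpha=0$ when $\|u\|<1$. In the latter case $\langle u,\dot u\rangle=2+4\theta-\mu\|u\|^2>0$. Since $\|u_0\|=1$, the solution stays on the unit sphere. Thus $\langle u,\dot u\rangle=0$, which gives

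$$\alpha=\frac{2+4\theta-\mu}{1-\langle x,f(u)\rangle}. \tag{4.3}$$

Consequently $\frac12\le\alpha\le3$ and $1.9\le\alpha+\mu\le2.1$, and

$$2\le\dot\theta\le4,\qquad\dot x=\alpha f(u)-(\alpha+\mu)x.$$

Put $\gamma(t)=\exp\int_0^t(\alpha+\mu)$ and $y=\gamma x$. The time interval has length at most $\frac1{100}$, so $1\le\gamma\le2$. With $\theta$ as the independent variable, $y(0)=0$ and

$$\frac{dy}{d\theta}=\sigma(\theta)\beta_j(\theta)f_j(x)\quad\text{on }I_j,\qquad\tfrac18\le\sigma\le3. \tag{4.4}$$

Fix $j_0$ such that the solution reaches $\theta_{j_0}$.

**Step 4: every stage forces growth.** Write $y_i=\langle y,e_i\rangle$. For $j>i$ the map $f_j$ has no $e_i$-component. Hence

$$y_i(\theta)=0\quad\text{for }\theta\le\theta_{i+1}. \tag{4.5}$$

Fix $j\ge j_0$. On $I_j$, (4.5) gives $Q_jx=x$. The coordinate $y_j$ starts from zero and satisfies a linear equation with bounded coefficient and nonnegative forcing, so $y_j\ge0$. It follows that

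$$\langle y,f_j(x)\rangle\ge\|y\|\min\{\|x\|,\rho_j\}.$$

Use the variable $s=\int_{\theta_{j+1}}^\theta\sigma\beta_j$. Its range on $I_j$ has length at least

$$\frac18\cdot\frac2\pi\,\epsilon2^j\tau_j>3\log\frac1{\rho_{j+1}} .$$

The norm $\|y\|$ is nondecreasing, and wherever it is positive,

$$\frac{d\|y\|}{ds}\ge\min\{\|y\|/2,\rho_j\}. \tag{4.6}$$

As long as $\|y\|<\rho_{j+1}/2$, the second term in (4.1) gives $dy_j/ds\ge\rho_{j+1}/2$. Thus $\|y\|\ge\rho_{j+1}/2$ at $s=1$. By (4.6), it reaches $2\rho_j$ within a further time $2\log(4\rho_j/\rho_{j+1})\le2\log(1/\rho_{j+1})$. Therefore

$$\|y(\theta_j)\|\ge2\rho_j\quad\text{for all }j\ge j_0. \tag{4.7}$$

**Step 5: the contradiction.** Apply (4.7) with $j+1$. Throughout $I_j$ we get

$$\|x\|\ge\tfrac12\|y\|\ge\tfrac12\|y(\theta_{j+1})\|\ge\rho_{j+1}.$$

So the second term in (4.1) vanishes along the solution, for every $j\ge j_0$. For $i\ge j_0$, the coordinate $y_i$ then satisfies a homogeneous linear equation on $[\theta_{i+1},\theta_{j_0}]$. Its coefficient is bounded, since only finitely many stages are involved. By (4.5), $y_i(\theta_{j_0})=0$. For $i<j_0$ the same conclusion is contained in (4.5). Hence $y(\theta_{j_0})=0$, contrary to (4.7).

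*Proof of (iii).* Repeat the construction with only $e,e',e_1$, taking $x=\langle u,e_1\rangle e_1$ and $f_j(x)=\pi_j(x)$. The estimates of Step 2 are unchanged. Near $u_0$, equations (4.2)–(4.3) define a bounded tangent field on the unit sphere of $\operatorname{span}\{e,e',e_1\}$. It is locally Lipschitz where $\theta>0$, and its integral curves satisfy the inclusion (1.3).

Fix a large $j_0$. Take a point of this sphere with $\theta=\theta_{j_0}$, $\|x\|<\rho_{j_0}$ and $\langle u,e'\rangle>0$, and follow its integral curve backwards. On each $I_j$, normalize $\gamma$ to equal one at the earliest point considered. Since $\|y\|$ is nondecreasing, $\|x\|\le2\|x(\theta_j)\|$ on $I_j$. By (4.6) and the time estimate in Step 4,

$$\|x(\theta_{j+1})\|\ge\rho_{j+1}\quad\Longrightarrow\quad\|x(\theta_j)\|\ge\rho_j.$$

By induction, the backward curve stays in the region of Step 3 and satisfies $\|x(\theta_j)\|<\rho_j$ for all $j\ge j_0$. Since $\dot\theta\ge2$, it reaches $u_0$ in finite time.

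After a shift of time, each such curve solves (1.3) on $[0,\theta_{j_0}/4]$. Different values of $x(\theta_{j_0})$ give different solutions, by uniqueness for the differential equation in $\theta>0$. ∎

**Corollary (4.1).** In every infinite-dimensional Hilbert space and for every $\lambda\in(0,1)$, there are bounded convex sets $\Gamma(t,v)$ with $C^\infty$ boundaries such that

$$d_H(\Gamma(t,v),\Gamma(s,v'))\le8|t-s|+\lambda\|v-v'\|,$$

and a point $v_0\in\Gamma(0,v_0)$, for which $-\dot v\in N_{\Gamma(t,v)}(v)$, $v(0)=v_0$, has no local solution. In particular, the compactness hypothesis of [9] cannot be omitted.

*Proof.* Apply Theorem (4.1)(ii) with $L_k=k^2$ and $\mu=0$. Substitute $v=u-4te$ and $\Gamma(t,v)=K(v+4te)-4te$. ∎

**Remark (4.1).** For $\mu=1$, the operator in (ii) is $1$-strongly monotone and $1$-Lipschitz. Algorithm 3.1 is well defined for that example, but no subsequence of $(u_h)$ converges uniformly as $h\to0$. Indeed, the passage to the limit in the proof of (i) does not use (Q).

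## 5. Complexity bound of the algorithm

**Theorem (5.1).** Assume (A1)–(A3) and (Q), and let $u$ be the solution of (1.3). There is a constant $C$, depending only on the data, such that

$$\sum_{j=k}^{k'}\frac1{L_j}\ge C\quad\text{and}\quad h\le\frac{2^{-k'}}C\qquad\Longrightarrow\qquad\|u_h-u\|_\infty\le2^{-k}.$$

In particular, for uniformly analytic boundaries, accuracy $\varepsilon\le\frac12$ is reached with $\varepsilon^{-O(1)}$ projections. The exponent depends on the data and on $T$.

*Proof.* Apply Lemmas (3.1) and (3.3) to $u_h$ and $u$. If $L_j=j$, one can take $k'=\lceil k\exp C\rceil$. ∎

We now return to the stationary problem (2.1). When $K$ does not depend on time, we run (3.1) indefinitely with a fixed stepsize. The quantity $\|u^{m+1}-u^m\|$ is then the residual of (2.1) at $u^m$.

**Theorem (5.2).** Let $L$ be any weight.

**(i)** Let $F$ be $\mu$-strongly monotone and $\ell$-Lipschitz. Choose $h>0$ with $\varkappa=(1-2h\mu+h^2\ell^2)^{1/2}<1$. Let $K:H\to\mathcal C(L,A)$ satisfy (1.2). Suppose that $u^0$ and all values of $K$ lie in the closed ball of radius $D$ about the origin. There are $c,C>0$, depending only on $A,L_1,D,\varkappa$ and $h\|F(0)\|$, such that for $0<\lambda\le c$,

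$$\|u^{m+1}-u^m\|\le2D\Big(\frac{1+\varkappa}2\Big)^m+C\,\vartheta(c/\lambda).$$

**(ii)** Let $\dim H=\infty$, let $e$ be a unit vector, and take $F(u)=u-2e$ and $h=1$. There are $c',C'>0$ such that, for every $\lambda\in(0,1)$, some $K:H\to\mathcal C(L,4)$ with values in $B(0,2)$ satisfies (1.2) and

$$\|u-P_{K(u)}(2e)\|\ge c'\,\vartheta(C'/\lambda)>0\quad\text{for every }u\in H.$$

In particular, this strongly monotone QVI has no solution.

*Proof.* (i) Let $K_1,K_2\in\mathcal C(L,A)$, $\delta=d_H(K_1,K_2)$ and $z\in H$. Put $d=\max_i\operatorname{dist}(z,K_i)$. We claim that

$$\|P_{K_1}z-P_{K_2}z\|\le2\delta+Cd\big(\Lambda\delta+\vartheta(\Lambda)\big),\qquad\Lambda\ge1. \tag{5.1}$$

This is clear if $d=0$. Otherwise, by symmetry, $z=p_2+dn_2$, where $p_2=P_{K_2}z$ and $n_2$ is the normal there. By (2.4) and its proof, there is $p_1\in\partial K_1$ within $\delta$ of $p_2$. Let $n_1$ be its normal. Then $P_{K_1}(p_1+dn_1)=p_1$, so nonexpansiveness gives

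$$\|P_{K_1}z-p_2\|\le2\delta+d\|n_1-n_2\|.$$

Lemma (2.2) proves (5.1).

The map $I-hF$ is a $\varkappa$-contraction. Hence $G(x)=P_{K(x)}(x-hF(x))$ satisfies, for $\|x\|,\|y\|\le D$,

$$\|G(x)-G(y)\|\le(\varkappa+C\Lambda\lambda)\|x-y\|+C\vartheta(\Lambda).$$

Take $c=(1-\varkappa)/(2C)$ and $\Lambda=c/\lambda$. Apply this inequality to consecutive iterates and sum the geometric series.

(ii) Let $Q$ be the orthogonal projection onto $E=e^\perp$. By Lemma (2.1)(iv), there is a $\kappa$-Lipschitz retraction $\Pi$ of $E$ onto its unit sphere. Since $\Pi(-\Pi\xi)=-\Pi\xi$,

$$2=\|\Pi\xi-\Pi(-\Pi\xi)\|\le\kappa\|\xi+\Pi\xi\|\quad\text{for }\xi\in E. \tag{5.2}$$

Put

$$\Lambda=\frac{8\kappa}\lambda,\qquad b=\frac{\vartheta(\Lambda)}{20L_1},\qquad f(u)=-2b\,\Pi(Qu/b),\qquad K(u)=\mathcal B(\Lambda,f(u),u).$$

The triples are admissible, and $b\le\lambda/(160\kappa)$. By Lemma (2.3), $K$ is Hausdorff–Lipschitz with constant at most $4\kappa/\Lambda+4b\le\lambda$.

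Fix $u$. Let $\phi$ be its ripple, and put $p=P_{K(u)}(2e)$ and $r=\|u-p\|$. The point $p$ lies on the boundary, and $2e-p$ is a positive multiple of $p-\nabla\phi(p)$. Hence

$$p=2(1-s)e+s\nabla\phi(p)\quad\text{for some }s\in(0,1).$$

We have $|\|p\|-1|\le4b$ and $\|\nabla\phi(p)\|\le2b$, so $|s-\frac12|\le3b$. Also $\|\nabla\phi(p)-f(u)\|\le r/10$. It follows that

$$\|Qu-\tfrac12f(u)\|\le r+\|Qp-\tfrac12f(u)\|\le2r+6b^2.$$

By (5.2), the left side is at least $2b/\kappa$. Since $6b^2\le b/\kappa$, we obtain $r\ge b/(2\kappa)$. ∎

**Remark (5.1).** The two bounds agree up to the constants inside and in front of $\vartheta$. For the Gevrey weight $L_k=k^s$, $s\ge1$, the worst-case smallest residual in infinite dimension is therefore $\exp(-\Theta(\lambda^{-1/s}))$ as $\lambda\to0$. The neighbourhood in the complexity bound of [14] comes from a tolerance in the algorithm and shrinks with that tolerance. The lower bound in (ii) holds at every point of $H$, so no choice of algorithm or inertial parameter can remove it.

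## 6. CONCLUSION

In infinite dimension, Hausdorff contraction of the constraint guarantees neither a stationary solution nor a local trajectory, however small its constant is. On the scale of boundary classes considered here, quasi-analyticity is exactly what restores existence and uniqueness for the evolution problem. For the stationary problem, smoothness lowers the unavoidable residual but never removes it. The positive results require uniformly smooth boundaries and do not cover constraint sets with corners.
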